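# Sharp Loss-Functional Bounds for Neural SDEs using Wiener-Space Cubature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubature on Wiener space replaces the expected loss of a neural stochastic differential equation (SDE) by a weighted sum over solutions of ordinary differential equations (ODEs). The main theorem of Snow and Krishnamurthy (2025) asserts an error $O(k^{-\gamma/2})$ for $L^1$-Lipschitz losses, where $k$ is the number of steps, $m$ is the cubature degree and $0<\gamma<m-1$. That statement is false for every $\gamma>1$, already for Brownian motion, so it cannot be proved at its printed strength. We give a short proof of the rate in the entire remaining range. For $m\ge3$ and arbitrary step sizes $s_i$, the error is $O(\sum_i s_i^{3/2})$, and this order is exact. No Hörmander condition or Malliavin calculus is needed. The constant depends on the time horizon, and we make explicit one smoothness assumption that the original argument uses tacitly. Examples account for both changes. We also show that no deterministic rule with $n$ paths attains the claimed rate $O(n^{-1})$ on this class of losses.

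**Keywords:** neural SDEs, cubature on Wiener space, Wasserstein distance, Lindeberg replacement, Lévy area

## 1. Introduction

A neural SDE is a diffusion whose coefficients are neural networks. It is fitted to data by minimizing the expectation of a loss that depends on the whole trajectory. Snow and Krishnamurthy (2025), hereafter [SK], propose to compute this expectation by the cubature method of Lyons and Victoir (2004). Their main theorem, titled *Cubature Path Approximation Error*, states that

$$|\text{error}|\le 3\,b\,T^{1/2}K\,C(m,\gamma)\,k^{-\gamma/2},\qquad 0<\gamma<m-1, \tag{1}$$

for $b$-Lipschitz losses on the grid

$$t_i=T\big(1-(1-i/k)^\gamma\big),\qquad 0\le i\le k. \tag{2}$$

This paper determines when the rate in (1) holds.

1. *It holds for $\gamma\le1$.* We derive it from a sharper bound that is valid on every grid.
2. *It fails for $\gamma>1$.* For Brownian motion, no grid and no cubature degree gives a worst-case error of smaller order than $k^{-1/2}$.

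*Contribution: A Direct Argument on Path Space.* The argument in [SK] combines high-order stochastic Taylor expansions, the Kusuoka–Stroock gradient bounds, optimal couplings and the Stone–Weierstrass theorem. Ours needs none of these. It consists of the error of one Milstein step, a Taylor expansion of one fixed density, and two telescoping sums. Beyond basic stochastic calculus, its only input is Lévy's area formula.

*Earlier Work.* Bayer and Friz (2013) view cubature as a random walk on the step-2 nilpotent group and prove weak convergence on path space, without a rate. Coutin and Decreusefond (2020) obtain the Wasserstein rate $k^{-1/6}\log k$ in Donsker's theorem, for the stronger uniform norm. Flint and Lyons (2015) obtain pathwise couplings without nondegeneracy for a scheme driven by Gaussian variables. The logarithmic barrier for deterministic quadrature of Lipschitz path functionals is known from Creutzig et al. (2009); see He and Yuan (2026) for matching quantization rates. We know of no earlier valid proof of the rate (1) for $\gamma\le1$.

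Several ideas in our proof are borrowed. Replacing one step at a time is the method of Lindeberg (1922), used for cubature by Lyons and Victoir. Nilpotent Lie structure entered weak approximation through Kusuoka (2004), and Gaussian approximation on nilpotent groups is studied by Bentkus and Pap (1996). Freezing coefficients over a short window, so as to use the smoothness of the noise, goes back to Fournier and Printems (2010) and Debussche and Romito (2014). Bally and Caramellino (2017) balance approximation against smoothness across scales. What we add is a freezing of the *path itself* over doubling windows, which the $L^1$ norm makes inexpensive.

### 1.1 Neural SDE

Let $B$ be a $d$-dimensional Brownian motion. The model is the Itô equation in $\mathbb R^{d_x}$

$$dX^\theta_t=\mu^\theta(t,X^\theta_t)\,dt+\sigma^\theta(t,X^\theta_t)\,dB_t,\qquad 0\le t\le T, \tag{3}$$

with parameter $\theta\in\Theta$. In [SK] the initial point is random, independent of $B$, and shared by the SDE and the cubature ODEs. We condition on it. Our bounds do not depend on its value, so they also hold after averaging. We usually omit $\theta$.

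### 1.2 Learning Framework and Main Results

The training objective is $\mathbb E\,\mathcal L(X)$, where the loss $\mathcal L$ is a real functional of the path. Informally, our results are as follows.

**Meta-Theorem (Exact Order of the Cubature Error).** *For a formula of degree at least three and step sizes $s_1,\dots,s_k$, the worst error over $1$-Lipschitz losses is at most a constant times $\sum_i s_i^{3/2}$. For Brownian motion it is also at least a positive constant times this sum.*

*Organization.* Section 2 describes the scheme and states the upper bound. Section 3 states the lower bounds and their consequences for [SK]. Section 4 concludes. The proofs are collected in the appendix, Section 5.

## 2. Wiener Space Cubature for Lipschitz Losses

We first fix the scheme and the assumptions. The main result is Theorem 2, and Corollary 3 specializes it to the grid (2).

### 2.1 Cubature Formulation

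Adjoin time as a state coordinate, and freeze the time dependence of the coefficients outside $[0,T]$. With $\sigma_i$ the $i$th column of $\sigma$, put

$$V_i=(0,\sigma_i),\qquad V_{ij}=\big(0,(\partial_x\sigma_j)\sigma_i\big),\qquad V_0=(1,\mu)-\tfrac12\sum_iV_{ii},$$

for $1\le i,j\le d$. Then (3) takes the Stratonovich form

$$dX_t=V_0(X_t)\,dt+\sum_iV_i(X_t)\circ dB^i_t .$$

We write $X^x$ for its solution started at $x\in\mathbb R^{1+d_x}$.

**Definition 1 (Lyons and Victoir, 2004).** Let $\omega_1,\dots,\omega_q:[0,1]\to\mathbb R^d$ be continuous paths of bounded variation starting at $0$. Let $W$ equal $\omega_j$ with probability $\lambda_j>0$. This is a *cubature formula of degree $m$* if

$$\mathbb E\int_{0<u_1<\dots<u_l<1}dW^{i_1}_{u_1}\cdots dW^{i_l}_{u_l}=\mathbb E\int_{0<u_1<\dots<u_l<1}\circ dB^{i_1}_{u_1}\cdots\circ dB^{i_l}_{u_l} \tag{4}$$

for all words in $\{0,\dots,d\}$ with $l+\#\{r:i_r=0\}\le m$, where $W^0_u=B^0_u=u$.

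### 2.2 Assumptions

**A1⁺.** The functions $\mu^\theta$, $\sigma^\theta$ and $\partial_x\sigma^\theta$ are bounded by $M$ and are $M$-Lipschitz in $(t,x)$, for all $\theta$.

**A2.** The loss satisfies $|\mathcal L(h)-\mathcal L(h')|\le b\int_0^T|h_t-h'_t|\,dt$.

By density, $\mathcal L$ extends from continuous paths to $L^1$ with the same constant $b$.

*Discussion of Assumptions.* A2 is taken from [SK]. Their assumption A3, the uniform Hörmander condition, is dropped. A1⁺ adds to their A1 that $\partial_x\sigma$ is Lipschitz, which makes the ODE drift $V_0$ Lipschitz. Their proof needs more smoothness than this, since it invokes high-order Taylor remainders and the Kusuoka–Stroock bounds. Section 5.1 shows that under their A1–A3 alone the error need not even tend to zero uniformly in $\theta$.

### 2.3 Cubature Path Construction and Error

Take a grid $0=t_0<\dots<t_k=T$ and put $s_i=t_i-t_{i-1}$. For $z\in\{1,\dots,q\}^k$, let $w_z$ be the concatenation of the rescaled paths

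$$u\mapsto\sqrt{s_i}\,\omega_{z_i}(u/s_i),\qquad 0\le u\le s_i,\quad i=1,\dots,k.$$

Let $\phi_z$ solve $d\phi_z=V_0(\phi_z)\,dt+\sum_iV_i(\phi_z)\,dw^i_z$ from $X_0$. The cubature estimate is

$$\Phi_{\mathcal L}=\sum_z\lambda_{z_1}\cdots\lambda_{z_k}\,\mathcal L(\phi_z).$$

Throughout, $C$ denotes a constant that depends only on $M$, the dimensions, the cubature formula and an upper bound for $T$. A constant $C_\gamma$ may also depend on $\gamma$.

**Theorem 2 (Error on an Arbitrary Grid).** *Under A1⁺ and A2,*

$$|\mathbb E\,\mathcal L(X)-\Phi_{\mathcal L}|\le
\begin{cases}
C\,b\sum_{i=1}^k s_i^{3/2}, & m\ge3,\\[4pt]
C\,b\sum_{i=1}^k s_i^{3/2}\big(1+\log(T/s_i)\big), & m=2.
\end{cases}$$

*Proof.* See Section 5.3.2.

**Corollary 3 (Error on the Graded Grid).** *Assume A1⁺ and A2, and use the grid (2). If $0<\gamma<m-1$ and $\gamma\le1$, then*

$$|\mathbb E\,\mathcal L(X)-\Phi_{\mathcal L}|\le C_\gamma\,b\,T^{3/2}k^{-\gamma/2}. \tag{5}$$

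*Moreover, for $m\ge3$ and every $\gamma>0$, the error is at most $C_\gamma\,b\,T^{3/2}r_\gamma(k)$, where*

$$r_\gamma(k)=\begin{cases}k^{-1/2},&\gamma>1/3,\\ k^{-1/2}\log(2k),&\gamma=1/3,\\ k^{-3\gamma/2},&\gamma<1/3.\end{cases}$$

*Proof.* See Section 5.3.3.

Thus (1) holds for $\gamma\le1$, with one constant for all $\theta$ and all $T$ in a bounded interval. For the values $m=5$ and $\gamma=0.6$ used in [SK], the exponent improves from $0.3$ to $1/2$.

*Remark. Wasserstein distance.* By Kantorovich duality, Theorem 2 bounds the $1$-Wasserstein distance on $L^1[0,T]$ between the law of $X$ and the cubature measure.

## 3. Lower Bounds for Cubature and Recombination

This section shows that Theorem 2 is sharp for $m\ge3$. It also shows that discarding or reweighting paths cannot produce a polynomial rate.

Assume that the first spatial coordinate of the model is $B^1$. The simplest case is $d=d_x=1$, $\mu=0$, $\sigma=1$, $X_0=0$, which satisfies A1⁺ and all the assumptions that [SK] place on the model.

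### 3.1 Complexity Bounds

**Theorem 4 (Lower Bounds).** *For such a model the following hold.*

*(i) For every cubature formula there is $c>0$ such that, for every $T$ and every grid, some $1$-Lipschitz loss with $\mathcal L(0)=0$ satisfies*

$$\mathbb E\,\mathcal L(X)-\Phi_{\mathcal L}\ \ge\ c\sum_is_i^{3/2}\ \ge\ c\,T^{3/2}k^{-1/2}.$$

*(ii) For any deterministic paths $h_1,\dots,h_n$ and real weights $\alpha_1,\dots,\alpha_n$, some $1$-Lipschitz loss with $\mathcal L(0)=0$ satisfies*

$$\mathbb E\,\mathcal L(X)-\sum_j\alpha_j\mathcal L(h_j)\ \ge\ \frac{T^{3/2}}{52\sqrt{\lceil\log(2n+2)\rceil}}.$$

*Proof.* See Section 5.3.4. Part (ii) is an instance of the known barrier (Creutzig et al., 2009); we include a short proof.

**Corollary 5 (Failure for a Fixed Loss).** *For such a model, any cubature formula and any $\gamma>1$, there is a single loss satisfying A2 whose error on the grids (2) is not $O(k^{-\gamma/2})$. Likewise, for any $\beta>0$ and any sequence of rules as in (ii) with $n\to\infty$, there is a single such loss whose error is not $O(n^{-\beta})$.*

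*Proof.* See Section 5.3.4.

### 3.2 Bound Discussion

*A counterexample to (1).* Take $X=B$ in dimension one, the degree-3 formula $\omega_\pm(u)=\pm u$ with equal weights, and $\gamma=3/2$. Then (1) predicts $k^{-3/4}$, while the worst-case error has exact order $k^{-1/2}$. Theorem 4(i) with $k=1$ and $T\to\infty$ also shows that $K$ in (1) cannot be independent of $T$, whatever $\gamma$ is.

*The gap in the original argument.* Part 2 of the proof in [SK] treats a product of optimal couplings of one-time laws as a coupling of the joint laws. The marginals of that product have independent coordinates, so they are not the joint laws of the two processes.

*Recombination.* The recombined estimator of [SK] is a rule of the type in (ii). Corollary 5 therefore excludes the polynomial rates of their second theorem. This includes the rate $O(n^{-1})$, which is repeated by Krishnamurthy, Zhang and Snow (2026). The full cubature tree on a uniform grid has $n=q^k$ paths and, for $m\ge3$, error $O((\log n)^{-1/2})$. It already has the optimal order.

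## 4. Conclusions

The rate in (1) is valid precisely in the part $\gamma\le1$ of its stated range. For degree at least three, the correct measure of error is $\sum_is_i^{3/2}$, and the upper bound requires no nondegeneracy of the diffusion. The lower bounds concern the full class A2. They leave room for faster rates under further assumptions on the loss, and they do not contradict experiments with particular losses.

## 5. Appendix

### 5.1 Why A1 Needs Strengthening

This example is not used in the proofs. Take $d=d_x=T=1$, $X_0=0$, $\mu=1/8$ and

$$\sigma^\theta(x)=1+\theta\sin(x/\theta)\quad(0<\theta\le1/2),\qquad\sigma^0=1.$$

These coefficients are smooth, and they are bounded, Lipschitz and elliptic uniformly in $\theta$. Hence A1 and A3 of [SK] hold. Let $\mathcal L(h)=\int_0^1h_t\,dt$, so that $\mathbb E\,\mathcal L(X^\theta)=1/16$. Use the uniform grid and the degree-3 formula $\pm\min(2u,1)$ with equal weights.

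The ODE drift $\frac18-\frac12\sigma^\theta(x)\cos(x/\theta)$ has a zero in every interval of length $2\pi\theta$. The driver is constant during the second half of each step, so the solution then moves by at most $2\pi\theta$.

During the first half, the velocity is the $2\pi\theta$-periodic function

$$\pm2\sqrt k+\tfrac18-\tfrac12\cos(x/\theta)+O(\theta\sqrt k).$$

Fix $k$ and let $\theta\downarrow0$. Computing the time needed to cross one period shows that the motion converges, uniformly in its starting point, to motion at the harmonic mean velocity

$$v_\pm=\pm\sqrt{(2\sqrt k\pm1/8)^2-1/4}.$$

The limiting mean trajectory thus has slope $(v_++v_-)/2$ on first halves and slope $0$ on second halves. Since $(v_++v_-)/2\to1/8$ as $k\to\infty$,

$$\lim_{k\to\infty}\lim_{\theta\downarrow0}\Phi^\theta_{\mathcal L}=\int_0^1\frac t{16}\,dt=\frac1{32}\ne\frac1{16}.$$

### 5.2 Brownian Motion and Its Area

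We recall some standard facts. Let $G$ be the vector space of pairs $g=(a,A)$, where $a\in\mathbb R^d$ and $A$ is a skew-symmetric $d\times d$ matrix. It is a group under

$$(a,A)(a',A')=\big(a+a',\;A+A'+\tfrac12(aa'^\top-a'a^\top)\big).$$

Here $g^{-1}=-g$, and translations preserve Lebesgue measure. The dilations $\delta_\varepsilon g=(\varepsilon a,\varepsilon^2A)$ are homomorphisms. Put

$$\|g\|=|a|+|A|^{1/2},\qquad g^{ij}=\tfrac12a^ia^j+A^{ij}.$$

The group law gives

$$(gg')^{ij}=g^{ij}+g'^{ij}+a^ia'^j. \tag{6}$$

For a path $w$ starting at $0$, either Brownian or of bounded variation, let

$$\mathbf w_t=(w_t,A_t),\qquad A^{ij}_t=\tfrac12\int_0^t(w^i\,dw^j-w^j\,dw^i).$$

Then $\mathbf w^{ij}_t=\int_0^tw^i\circ dw^j$, and concatenating paths multiplies these group elements. In particular, $\mathbf B$ has independent stationary increments in $G$. Also $\mathbf B_t$ has the law of $\delta_{\sqrt t}\mathbf B_1$, and all its moments are finite.

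*Matching moments.* Give the entries of $a$ weight one and those of $A$ weight two. By repeated integration by parts, a monomial of weight $l$ in $\mathbf w_1$ is a fixed linear combination of iterated integrals of length $l$. The combination is the same for Stieltjes and Stratonovich integrals. Hence (4) gives

$$\mathbb E\,P(\mathbf W_1)=\mathbb E\,P(\mathbf B_1)\quad\text{for every polynomial }P\text{ of weight at most }m. \tag{7}$$

*Smooth density.* The variable $\mathbf B_1$ has a density $p$ in the Schwartz class. This is classical (Folland and Stein, 1982, Chapter 1). It also follows quickly from the formula of Lévy (1951), which for $d=2$ reads

$$\mathbb E\exp\big(i\,v\cdot B_1+2i\kappa A^{12}_1\big)=\frac1{\cosh\kappa}\exp\Big(-\frac{|v|^2\tanh\kappa}{2\kappa}\Big).$$

Indeed, a rotation puts any skew matrix $\Lambda$ into $2\times2$ blocks, with one extra zero if $d$ is odd. The characteristic function $\chi$ of $\mathbf B_1$ then factorizes, and for some $c,c'>0$,

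$$|\chi(v,\Lambda)|\le C\exp\Big(-c|\Lambda|-\frac{c|v|^2}{1+|\Lambda|}\Big)\le Ce^{-c'(|v|+|\Lambda|)}.$$

Every derivative of $\chi$ is bounded, because all moments are finite. By Taylor's formula, an exponentially decaying function with bounded second derivatives has an exponentially decaying gradient. Induction shows that $\chi$ is Schwartz, and hence so is $p$.

### 5.3 Proofs

The idea is as follows. Exchange one Brownian step of length $s$ for a cubature step, and keep Brownian noise afterwards. Up to a cost $t^{3/2}$, the loss sees the first $t$ units of noise only through their increment and area. The exchange alters the law of that pair by $(s/t)^{(m+1)/2}$. For $m\ge3$, the products of these two quantities over $t=s,2s,4s,\dots$ sum to $O(s^{3/2})$.

#### 5.3.1 Two lemmas

For $g=(a,A)$, define the step of Milstein (1974):

$$\Psi_t(x,g)=x+tV_0(x)+\sum_ia^iV_i(x)+\sum_{i,j}g^{ij}V_{ij}(x).$$

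**Lemma 6 (Milstein Step).** *Let $0<t\le T$.*

*(a) Let $w$ be either $B$ or one of the paths $\sqrt t\,\omega_j(\cdot/t)$, and let $Z$ be the solution from $x$ driven by $w$. Then*

$$\sup_{u\le t}\mathbb E|Z_u-x|\le Ct^{1/2},\qquad\mathbb E|Z_t-\Psi_t(x,\mathbf w_t)|\le Ct^{3/2}.$$

*(b) For all $g,g'\in G$,*

$$|\Psi_t(\Psi_t(x,g),g')-\Psi_{2t}(x,gg')|\le C\big(\sqrt t+\|g\|+\|g'\|\big)^3.$$

*Proof.* By A1⁺, the fields $V_0,V_i,V_{ij}$ are bounded and Lipschitz. Taylor's formula in the spatial direction $\sum_ia^iV_i(x)$, followed by the Lipschitz bound, gives for $j\ge1$

$$\Big|V_j(y)-V_j(x)-\sum_ia^iV_{ij}(x)\Big|\le C|a|^2+C\Big|y-x-\sum_ia^iV_i(x)\Big|. \tag{8}$$

(a) Write $dZ=\bar V(Z)\,du+\sum_jV_j(Z)\,dw^j$. For a cubature path, $\bar V=V_0$ and the integrals are Stieltjes integrals. For $B$, $\bar V=V_0+\frac12\sum_iV_{ii}$ and they are Itô integrals. Let $\|\cdot\|_2$ be the $L^2(\mathbb P)$ norm. The total variation bound or Itô's isometry gives

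$$\Big\|\int_0^uH\,dw^j\Big\|_2\le C\sqrt t\,\sup_{r\le t}\|H_r\|_2,\qquad u\le t.$$

Applying this twice yields, for $u\le t$,

$$\|Z_u-x\|_2\le C\sqrt t,\qquad\Big\|Z_u-x-\sum_iw^i_uV_i(x)\Big\|_2\le Ct.$$

In both cases,

$$Z_t-\Psi_t(x,\mathbf w_t)=\int_0^t\big(\bar V(Z_u)-\bar V(x)\big)\,du+\sum_j\int_0^t\Big(V_j(Z_u)-V_j(x)-\sum_iw^i_uV_{ij}(x)\Big)dw^j_u.$$

The first integrand has norm $O(\sqrt t)$. By (8), the others have norm $O(t)$. This proves (a).

(b) Put $y=\Psi_t(x,g)$ and $\rho=\sqrt t+\|g\|+\|g'\|$. By (6), the difference equals

$$t\big(V_0(y)-V_0(x)\big)+\sum_{i,j}g'^{ij}\big(V_{ij}(y)-V_{ij}(x)\big)+\sum_ja'^j\Big(V_j(y)-V_j(x)-\sum_ia^iV_{ij}(x)\Big).$$

We have $|y-x-\sum_ia^iV_i(x)|\le C\rho^2$, and so $\min(1,|y-x|)\le C\rho$. The first two terms are therefore $O(\rho^3)$. The third is $O(\rho^3)$ by (8). ∎

Fix $s>0$, and let $B'$ be a Brownian motion independent of $B$ and $W$. For $t\ge s$, define the signed measure

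$$\nu_t=\operatorname{Law}\big(\mathbf B_s\,\mathbf B'_{t-s}\big)-\operatorname{Law}\big((\delta_{\sqrt s}\mathbf W_1)\,\mathbf B'_{t-s}\big).$$

It has total mass zero. By independence of increments, for $f$ of polynomial growth,

$$\int f\,d\nu_{2t}=\int\mathbb Ef(g\mathbf B_t)\,\nu_t(dg). \tag{9}$$

**Lemma 7 (Smoothing).** *For $t=s,2s,4s,\dots$,*

$$\int\big(\sqrt t+\|g\|\big)^3\,|\nu_t|(dg)\le C\,t^{3/2}(s/t)^{(m+1)/2}.$$

*Proof.* For $t=s$ this is a moment bound. For $t\ge2s$, put $\varepsilon=\sqrt{s/(t-s)}$, so that $\varepsilon^2\le2s/t\le1$. Define

$$\psi(\eta,\xi,g)=p\big((\delta_\eta\xi)^{-1}g\big).$$

The image of $\nu_t$ under $\delta_{1/\sqrt{t-s}}$ has density

$$D(g)=\mathbb E\,\psi(\varepsilon,\mathbf B_1,g)-\mathbb E\,\psi(\varepsilon,\mathbf W_1,g).$$

It suffices to prove that $\int(1+\|g\|)^3|D(g)|\,dg\le C\varepsilon^{m+1}$.

Expand $\psi$ in $\eta$ at $0$, to order $m$. For fixed $g$, it is a smooth function of $\delta_\eta\xi$, so the coefficient of $\eta^l$ is a polynomial of weight $l$ in $\xi$. By (7), all these terms cancel in $D$.

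For the remainder, $\partial_\eta^{m+1}\psi$ is a finite sum of polynomials in $(\eta,\xi,g)$ times derivatives of $p$ at $g'=(\delta_\eta\xi)^{-1}g$. The substitution $g=(\delta_\eta\xi)g'$ is polynomial and preserves Lebesgue measure. Since $p$ is Schwartz,

$$\sup_{0\le\eta\le1}\int(1+\|g\|)^3\,\big|\partial_\eta^{m+1}\psi(\eta,\xi,g)\big|\,dg\le C(1+\|\xi\|)^{C}.$$

The right side has finite mean for $\xi=\mathbf B_1$ and for $\xi=\mathbf W_1$. The integral form of Taylor's remainder finishes the proof. ∎

#### 5.3.2 Theorem 2

**Part 1: one step.** Write $h\sqcup_th'$ for the path equal to $h_u$ for $u<t$ and to $h'_{u-t}$ for $u\ge t$. It may jump at $t$.

Fix $x$ and $0<s\le T$. Let $F$ be a functional with $|F(h)-F(h')|\le\int_0^T|h_u-h'_u|\,du$. Let $Y$ start at $x$, take one random cubature step of length $s$, and then follow the SDE with independent noise. We claim that

$$|\mathbb EF(X^x)-\mathbb EF(Y)|\le Cs^{3/2}\sum_{j\ge0:\;2^js\le T}2^{-j(m-2)/2}. \tag{10}$$

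Put $U_t(h,y)=\mathbb EF(h\sqcup_tX^y)$. Itô's isometry and Grönwall's lemma give $\sup_{u\le T}\mathbb E|X^y_u-X^{y'}_u|\le C|y-y'|$. Hence

$$|U_t(h,y)-U_t(h',y')|\le\int_0^t|h_u-h'_u|\,du+C|y-y'|. \tag{11}$$

Let $\bar x$ be the constant path at $x$, and define

$$f_t(g)=U_t\big(\bar x,\Psi_t(x,g)\big).$$

This is the expected value of $F$ on a path that waits at $x$ until time $t$, jumps by one Milstein step, and then diffuses.

By the Markov property, $\mathbb EF(X^x)=\mathbb E\,U_s(X^x,X^x_s)$ and $\mathbb EF(Y)=\mathbb E\,U_s(Y,Y_s)$. Applying (11) and Lemma 6(a) to each gives

$$\Big|\mathbb EF(X^x)-\mathbb EF(Y)-\int f_s\,d\nu_s\Big|\le Cs^{3/2}. \tag{12}$$

Next we double the waiting time. Let $t\le T$, $y=\Psi_t(x,g)$ and $\rho=\sqrt t+\|g\|$. The Markov property gives $f_t(g)=\mathbb E\,U_{2t}(\bar x\sqcup_tX^y,X^y_t)$. By (11),

$$\begin{aligned}|f_t(g)-\mathbb Ef_{2t}(g\mathbf B_t)|\le{}&\int_0^t\mathbb E|X^y_u-x|\,du+C\,\mathbb E|X^y_t-\Psi_t(y,\mathbf B_t)|\\&+C\,\mathbb E|\Psi_t(y,\mathbf B_t)-\Psi_{2t}(x,g\mathbf B_t)|.\end{aligned}$$

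Since $|y-x|\le C(\rho+\rho^2)$, Lemma 6(a) bounds the first term by $Ct(\rho+\rho^2)\le C(1+\sqrt T)\rho^3$. Parts (a) and (b) of Lemma 6 bound the other two by $C\rho^3$. Thus

$$|f_t(g)-\mathbb Ef_{2t}(g\mathbf B_t)|\le C\big(\sqrt t+\|g\|\big)^3.$$

Integrate against $|\nu_t|$, and use (9) and Lemma 7. For $t=2^js\le T$ we obtain

$$\Big|\int f_t\,d\nu_t-\int f_{2t}\,d\nu_{2t}\Big|\le Ct^{3/2}(s/t)^{(m+1)/2}=Cs^{3/2}\,2^{-j(m-2)/2}. \tag{13}$$

Once $t>T$, the function $f_t$ equals the constant $F(\bar x)$, so $\int f_t\,d\nu_t=0$. Summing (13) over $j$ and adding (12) proves (10).

**Part 2: all steps.** We may assume $b=1$. Let $Z^{(i)}$ take independent cubature steps on the first $i$ grid intervals and follow the SDE afterwards. Then

$$\mathbb E\,\mathcal L(X)-\Phi_{\mathcal L}=\sum_{i=1}^k\Big(\mathbb E\,\mathcal L(Z^{(i-1)})-\mathbb E\,\mathcal L(Z^{(i)})\Big).$$

In the $i$th term, condition on the first $i-1$ steps. They determine a common path $h$ on $[0,t_{i-1}]$. Apply (10) with

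$$x=h_{t_{i-1}},\qquad s=s_i,\qquad F=\mathcal L(h\sqcup_{t_{i-1}}\cdot\,).$$

The sum over $j$ in (10) is at most $(1-2^{-1/2})^{-1}$ if $m\ge3$, and at most $1+\log_2(T/s_i)$ if $m=2$. Summing over $i$ proves the theorem. ∎

#### 5.3.3 Corollary 3

On the grid (2), $s_{k+1-j}=Tk^{-\gamma}\big(j^\gamma-(j-1)^\gamma\big)$. This lies between $\min(1,\gamma)$ and $\max(1,\gamma)$ times $Tk^{-\gamma}j^{\gamma-1}$. Hence, up to constants depending on $\gamma$,

$$\sum_is_i^{3/2}\asymp T^{3/2}k^{-3\gamma/2}\sum_{j=1}^kj^{3(\gamma-1)/2}\asymp T^{3/2}r_\gamma(k).$$

Since $r_\gamma(k)\le C_\gamma k^{-\gamma/2}$ for $\gamma\le1$, both assertions follow when $m\ge3$.

The remaining case of (5) is $m=2$, where $\gamma<1$. Then $s_i\ge\gamma T/k$, so the logarithm in Theorem 2 costs a factor of at most $C_\gamma\log(2k)$. Finally, $r_\gamma(k)\log(2k)\le C_\gamma k^{-\gamma/2}$, because $\min(1,3\gamma)>\gamma$. ∎

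#### 5.3.4 Theorem 4 and Corollary 5

We use losses that depend only on the first spatial coordinate, so we may assume that $X=B$ is scalar. In both parts, let $\mathcal L(h)$ be the $L^1$ distance from $h$ to the finite set consisting of $0$ and the paths used by the rule. This loss is $1$-Lipschitz, and the rule returns zero. The error is therefore $\mathbb E\,\mathcal L(B)$.

**Part (i).** Put $\omega_0=0$. On the $i$th grid interval, each path in the finite set is a constant plus a rescaled $\omega_j$, for some $0\le j\le q$. Minimizing separately on each interval and using Brownian scaling gives

$$\mathbb E\,\mathcal L(B)\ge c\sum_is_i^{3/2},\qquad c=\mathbb E\min_{0\le j\le q}\ \min_{y\in\mathbb R}\int_0^1|B_u-\omega_j(u)-y|\,du.$$

The minimum is positive almost surely, since $B$ has unbounded variation. Hence $c>0$. Convexity gives $\sum_is_i^{3/2}\ge T^{3/2}k^{-1/2}$.

**Part (ii).** Divide $[0,T]$ into $N=\lceil\log(2n+2)\rceil$ equal intervals. Let $\ell_r(h)$ be the integral of $h$ over the first half of the $r$th interval minus its integral over the second half. Then

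$$\|B-h\|_{L^1}\ge\sum_{r=1}^N|\ell_r(B)-\ell_r(h)|.$$

Each $\ell_r(B)$ is, up to sign, the Wiener integral of a tent function supported on the $r$th interval. These variables are therefore independent centered Gaussians with variance $\tau^2=(T/N)^3/12$.

A standard Gaussian $\Gamma$ has density at most $1/2$, so $\mathbb Ee^{-\kappa|\Gamma-y|}\le1/\kappa$ for all $y\in\mathbb R$ and $\kappa>0$. Markov's inequality with $\kappa=e^2$ gives, for each fixed $h$,

$$\mathbb P\big(\|B-h\|_{L^1}\le e^{-2}N\tau\big)\le e^Ne^{-2N}=e^{-N}.$$

The finite set has at most $n+1$ members, and $(n+1)e^{-N}\le1/2$. Thus

$$\mathbb E\,\mathcal L(B)\ge\tfrac12e^{-2}N\tau\ge\frac{T^{3/2}}{52\sqrt N}.$$

**Corollary 5.** The Lipschitz functionals vanishing at $0$ form a Banach space, normed by the Lipschitz constant. The error of each rule is a bounded linear functional on this space. By Theorem 4, the norms of these functionals are unbounded after multiplication by $k^{\gamma/2}$ with $\gamma>1$, or by $n^\beta$ with $\beta>0$. The uniform boundedness principle gives one loss on which the rescaled errors are unbounded. ∎

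## References

V. Bally and L. Caramellino. Convergence and regularity of probability laws by using an interpolation method. *Annals of Probability*, 45, 2017.

C. Bayer and P. K. Friz. Cubature on Wiener space: pathwise convergence. *Applied Mathematics and Optimization*, 67, 2013. arXiv:1304.4623.

V. Bentkus and G. Pap. The accuracy of Gaussian approximations in nilpotent Lie groups. *Journal of Theoretical Probability*, 9, 1996.

L. Coutin and L. Decreusefond. Donsker's theorem in Wasserstein-1 distance. *Electronic Communications in Probability*, 25, 2020. arXiv:1904.07045.

J. Creutzig, S. Dereich, T. Müller-Gronbach and K. Ritter. Infinite-dimensional quadrature and approximation of distributions. *Foundations of Computational Mathematics*, 9, 2009.

A. Debussche and M. Romito. Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise. *Probability Theory and Related Fields*, 158, 2014.

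G. Flint and T. Lyons. Pathwise approximation of SDEs by coupling piecewise abelian rough paths. arXiv:1505.01298, 2015.

G. B. Folland and E. M. Stein. *Hardy Spaces on Homogeneous Groups*. Princeton University Press, 1982.

N. Fournier and J. Printems. Absolute continuity for some one-dimensional processes. *Bernoulli*, 16, 2010.

X. He and F. Yuan. Sharp functional quantization and empirical Wasserstein rates for Itô processes. arXiv:2608.07879, 2026.

V. Krishnamurthy, Y. Zhang and L. Snow. Stochastic dynamics of generative AI: from autoregressive models to interacting LLM networks and neural SDEs. arXiv:2611.07065, 2026.

S. Kusuoka. Approximation of expectation of diffusion processes based on Lie algebra and Malliavin calculus. *Advances in Mathematical Economics*, 6, 2004.

P. Lévy. Wiener's random function, and other Laplacian random functions. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

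J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15, 1922.

T. Lyons and N. Victoir. Cubature on Wiener space. *Proceedings of the Royal Society of London A*, 460:169–198, 2004.

G. N. Milstein. Approximate integration of stochastic differential equations. *Theory of Probability and Its Applications*, 19, 1974.

[SK] L. Snow and V. Krishnamurthy. Efficient neural SDE training using Wiener-space cubature. arXiv:2502.12395, 2025.
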